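# A critical contamination level for two-sample tests of high-dimensional means under weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust two-sample test of Wang, Lin and Tang is designed to detect sparse mean differences of order $r=\{\ln(p)/n\}^{1/2}$ when a proportion $\varepsilon=O(r)$ of the cells is contaminated. This paper asks how much larger $\varepsilon$ can be in their model, where the outliers have an arbitrary joint law but are independent of the clean normal data and of the contamination pattern. For every correlation matrix with sufficiently small off-diagonal absolute row sums, a fixed $\varepsilon>0$ is shown to cost every test a power of $r$. For correlations $\rho^{|i-j|}$ with small $\rho>0$ and $p\gg\ln n$, there is a phase transition at $\varepsilon=\{\gamma+o(1)\}\rho$ as $\rho\to0$, where $\gamma=\sqrt{8/(\pi e)}$. Above it, differences of order $\varepsilon$ are not identifiable. Below it, the smallest detectable difference lies between two positive powers of $r$. Both exponents are asymptotic to $\ln(\gamma\rho/\varepsilon)/\ln(1/\varepsilon)$ when $\rho\to0$ and $\varepsilon/\rho$ stays away from $\gamma$. The upper bound comes from an oracle test that uses the covariance matrix and $\varepsilon$.

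*AMS subject classifications:* 62H15, 62F35, 62C20

*Keywords:* Cell-wise contamination; Minimax lower bound; Phase transition; Sparse alternatives; Two-sample mean test

## 1. Introduction

When many variables are measured on each subject, almost every observation may contain an erroneous entry. Procedures for such data must tolerate outlying cells, and it is natural to ask what these cells cost the best possible procedure.

We consider two independent samples of sizes $n_1$ and $n_2$, whose clean parts are $\mathcal N_p(\boldsymbol\mu_1,\boldsymbol\Sigma)$ and $\mathcal N_p(\boldsymbol\mu_2,\boldsymbol\Sigma)$, and the hypotheses

$$\mathcal H_0:\boldsymbol\mu_1=\boldsymbol\mu_2\quad\text{vs.}\quad\mathcal H_1:\boldsymbol\mu_1\ne\boldsymbol\mu_2. \tag{1}$$

Put $n=\min(n_1,n_2)$ and $r=\{\ln(p)/n\}^{1/2}$. For clean data, Cai et al. [3] showed that $r$ is the optimal order of separation against very sparse alternatives. Wang et al. [17] built a robust version of their test from trimmed means. In their Remark 7, they assert that its size and power guarantees persist if cells are contaminated with probability $\varepsilon=O(r)$. Their simulations use the fixed level $\varepsilon=0.1$.

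For independent coordinates, the condition $\varepsilon=O(r)$ cannot be weakened, because univariate contamination can conceal a shift of order $\varepsilon$ [5,7]. Related work on cell-wise contamination has the same character. Loh and Tan [11] obtain errors of order $r+\varepsilon$ for covariance entries, and the contamination lower bound of Lounici and Pacreau [12] uses independent coordinates. Under adversarial contamination, Resende [14] shows that Gaussian approximation for robust means requires a vanishing contamination level. Correlations are widely used to detect and repair outlying cells [8], and Liu et al. [10] study how such redundancy helps against adversarial corruption. To our knowledge, none of this work determines the effect of a fixed $\varepsilon$ in the model of [17] for a given dependent $\boldsymbol\Sigma$.

We prove a lower bound for all sufficiently weakly dependent $\boldsymbol\Sigma$ and show that it is nearly attained. The main example is $\sigma_{ij}=\rho^{|i-j|}$, which has a tridiagonal precision matrix and so belongs to the class studied in [17]. Let

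$$\gamma=\sqrt{8/(\pi e)}=0.9678\ldots$$

For small $\rho>0$, $p\gg\ln n$, and known $\boldsymbol\Sigma$ and $\varepsilon$, the results are as follows.

* If $\varepsilon$ exceeds $\gamma\rho$ by a fixed factor, dependence does not improve the order $r+\varepsilon$ of the smallest detectable difference.
* If $\varepsilon$ is below $\gamma\rho$ by a fixed factor, that difference tends to zero even for fixed $\varepsilon$, but only as a fractional power of $r$. To first order as $\rho\to0$, the exponent is

$$\theta=\frac{\ln(\gamma\rho/\varepsilon)}{\ln(1/\varepsilon)}. \tag{2}$$

* For fixed small $\rho$, the clean order $r$ is attainable if and only if $\varepsilon\le r^a$ for some constant $a>0$.

The last statement says exactly how far the condition $\varepsilon=O(r)$ can be relaxed in this example, as far as the order of separation is concerned. Exponents that depend on a noise level also arise in population recovery [13], where the noise mechanism is known.

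The proofs use several established tools: additive interaction measures [16], the Kibble–Slepian expansion of a normal density [15], tree bounds from cluster expansions [2], a renewal decomposition of Ornstein–Zernike type [4], and the second moment method [9].

Section 2 describes the model and the test. Section 3 states the bounds, and Section 4 applies them to autoregressive correlations. Section 5 discusses their limitations. The theorems are proved in the Appendix.

## 2. Methodology

Throughout, $\sigma_{ii}=1$, $0<\varepsilon\le1/4$ and $\bar\varepsilon=1-\varepsilon$. We assume that $p$ and $1/r$ exceed a large absolute constant. The letter $K$ denotes a fixed, sufficiently large absolute constant, whereas $c$ and $C$ may change from line to line. We write $\phi$ for the standard normal density, $[a,b]$ for an interval of integers, and set $\operatorname{sign}(0)=1$. For $\xi\sim\mathcal N(0,1)$,

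$$\gamma=\int|\phi''|=\mathrm E|\xi^2-1|.$$

### 2.1. Contamination model

As in [17], we use the fully independent contamination model of Alqallaf et al. [1]. An observation is

$$\mathbf X=(\mathbf I-\mathbf B)\mathbf U+\mathbf B\mathbf V, \tag{3}$$

where $\mathbf U\sim\mathcal N_p(\boldsymbol\mu,\boldsymbol\Sigma)$, $\mathbf V\sim Q$ and $\mathbf B$ are independent. The matrix $\mathbf B$ is diagonal with iid Bernoulli$(\varepsilon)$ entries. The law $Q$ on $\mathbb R^p$ is arbitrary and may differ between the samples.

**Definition 1.** The *separation* $d^*$ is the infimum of the numbers $d$ for which some test of (1) has maximal size plus maximal type II error at most $1/2$. The maxima are over all outlier laws and all means, with $\|\boldsymbol\mu_1-\boldsymbol\mu_2\|_\infty\ge d$ under the alternative. Tests may depend on $\boldsymbol\Sigma$ and $\varepsilon$.

**Definition 2.** A number $\delta>0$ is *hidden* if there are one null distribution and $p$ alternatives, the $i$th with $\boldsymbol\mu_1-\boldsymbol\mu_2=\pm\delta\mathbf e_i$, such that the average power of every test exceeds its size by at most $p^{-1/8}(\ln p)^{1/2}$.

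A hidden $\delta$ is a lower bound on $d^*$. It also applies to the alternatives of [17] with a single, randomly located signal.

### 2.2. Oracle procedure

Call a sequence of distinct coordinates $i_1,\ldots,i_m$ a *$\rho$-chain* if $\sigma_{i_ai_{a+1}}=\rho$ and $|\sigma_{i_ai_b}|\le\rho^{|a-b|}$ for all $a,b$. Take

$$m=1+\lceil\ln(1/r)/\ln(K/\varepsilon)\rceil, \tag{4}$$

and suppose that a $\rho$-chain of length $m$ has been chosen starting at each coordinate.

Fix one chain and label its coordinates $1,\ldots,m$. Put $f_j(x)=\operatorname{sign}(x^2-1)$ for $j<m$, and $f_m(x)=\operatorname{sign}(x)$. For $T\subset[1,m]$, let

$$M_T=\bar\varepsilon^{|T|}\,\mathrm E\prod_{j\in T}f_j(U_j-\mu_j).$$

These numbers do not depend on $\boldsymbol\mu$. Define $b_T$ recursively by $b_\emptyset=1$ and $\sum_{T\subset S}b_TM_{S\setminus T}=0$ for $S\ne\emptyset$. For $a\in[1,m]$, set

$$\psi_a(\mathbf x)=\sum_{T\subset[a,m]}b_{[a,m]\setminus T}\prod_{j\in T}f_j(x_j).$$

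We will see that, whatever $Q$ is,

$$|\mathrm E\psi_a(\mathbf X-\boldsymbol\mu)|\le\varepsilon^{m-a+1}. \tag{5}$$

Let $\mathcal C_X$ be the set of $\mathbf u\in\mathbb R^p$ that are within $K(\varepsilon+r)$, in maximum norm, of the coordinatewise median of the first sample, and that satisfy

$$\Big|\frac1{n_1}\sum_{k=1}^{n_1}\psi_a(\mathbf X_k-\mathbf u)\Big|\le\varepsilon^{m-a+1}+K^mr$$

for each chosen chain and each $a$. Define $\mathcal C_Y$ from the second sample in the same way. The test rejects $\mathcal H_0$ when $\mathcal C_X\cap\mathcal C_Y=\emptyset$.

Informally, a shift $\delta$ in the first coordinate changes $\mathrm E\psi_1$ by about $\delta(\gamma\rho)^{m-1}$. The outliers contribute $\varepsilon^m$, and the sampling error is at most $K^mr$. Balancing these terms suggests (2).

## 3. Theoretical analysis

We use the following conditions, where $\rho>0$.

**Condition 1:** $\sum_{j\ne i}|\sigma_{ij}|\le\rho$ for every $i$.

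**Condition 2:** $|\sigma_{ij}|\le\rho^{|i-j|}$ for all $i,j$.

**Condition 3:** Every coordinate starts a $\rho$-chain whose length is given by (4).

**Remark 1.** For $\rho\le1/3$, Condition 2 implies Condition 1 with $3\rho$ in place of $\rho$. If $p\ge2m$, Conditions 2 and 3 both hold for $\sigma_{ij}=\rho^{|i-j|}$, and also for the tridiagonal correlation matrix with off-diagonal entries $\rho$.

### 3.1. Lower bounds

The first result needs no structure beyond weak dependence.

**Theorem 1.** *Suppose that Condition 1 holds with $\rho\le1/(2K)$. There is an absolute constant $c>0$ such that:*

(a) *If $\varepsilon\ge K\rho$, then $c(r+\varepsilon)$ is hidden.*

(b) *If $\varepsilon<K\rho$, then $c\rho\,r^{\theta_0}$ is hidden, where*

$$\theta_0=1-\frac{\ln\{1/(K\rho)\}}{\ln(1/\varepsilon)}<1.$$

Under Condition 2, the constant $K$ in the threshold can be replaced by any number larger than $\gamma$.

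**Theorem 2.** *For each $\eta\in(0,1/2]$, there are $\rho_0,c>0$ depending only on $\eta$ such that the following hold under Condition 2 with $\rho\le\rho_0$.*

(a) *If $\varepsilon\ge(1+\eta)\gamma\rho$, then $c(r+\varepsilon)$ is hidden. Moreover, for every $i$, the means $\mathbf 0$ and $c\varepsilon\mathbf e_i$ give exactly the same law in (3), for suitable outlier laws.*

(b) *If $\varepsilon<(1+\eta)\gamma\rho$, then $c\rho\,r^{\theta_+}$ is hidden, where*

$$\theta_+=\frac{\ln\{(1+\eta)\gamma\rho/\varepsilon\}}{\ln\{1/(K\varepsilon)\}}<1.$$

**Remark 2.** In these constructions, the outliers under the null hypothesis have iid coordinates with Gaussian tails. Under the alternative, their joint law is adjusted to cancel all low-order interactions created by the shift. Only the high-order interactions remain visible, and their total size is exponentially small in the order.

### 3.2. Properties of the test

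The next theorem shows that the constant $\gamma$ cannot be lowered.

**Theorem 3.** *For each $\eta\in(0,1/2]$, there are $\rho_0,C>0$ depending only on $\eta$ with the following property. Suppose that Condition 3 holds, $r\le\rho\le\rho_0$, and $\varepsilon<(1-\eta)\gamma\rho$. Put*

$$\theta_-=\frac{\ln\{(1-\eta)\gamma\rho/\varepsilon\}}{\ln(K/\varepsilon)}>0.$$

*For every mean and every outlier law, with probability at least $1-3/p$,*

$$\boldsymbol\mu_1\in\mathcal C_X\quad\text{and}\quad\sup_{\mathbf u\in\mathcal C_X}\|\mathbf u-\boldsymbol\mu_1\|_\infty\le C\rho^{-1}r^{\theta_-}.$$

*Consequently, the test has size at most $6/p$. Its power is at least $1-6/p$ whenever $\|\boldsymbol\mu_1-\boldsymbol\mu_2\|_\infty>2C\rho^{-1}r^{\theta_-}$.*

**Remark 3.** Let $\rho\to0$ with $\limsup\varepsilon/\rho<\gamma$, and let $\eta\to0$ sufficiently slowly. With $\theta$ as in (2), we have both $\theta_\pm/\theta\to1$ and $(1-\theta_\pm)/(1-\theta)\to1$. The bounds thus determine, to first order, both the exponent and its shortfall from the clean value 1. For example, if $\varepsilon=\rho^\kappa$ with $\kappa>1$, both exponents tend to $1-1/\kappa$.

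## 4. Autoregressive case

Let $\sigma_{ij}=\varrho^{|i-j|}$ for a fixed $\varrho$ with $0<|\varrho|<1$. Suppose that $r\to0$ and $p/\ln n\to\infty$. The level $\varepsilon$ may depend on $n$.

**Corollary 1.** *The following bounds hold for all large $n$, with positive constants that do not depend on $n$, $p$ or $\varepsilon$.*

(a) *Let $\eta\in(0,1/2]$, $\rho=|\varrho|$, and suppose that $\rho$ is small enough for Theorems 2 and 3. Then*

$$d^*\asymp r+\varepsilon\quad\text{if }\varepsilon\ge(1+\eta)\gamma\rho,\qquad cr^{\theta_+}\le d^*\le Cr^{\theta_-}\quad\text{if }\varepsilon<(1-\eta)\gamma\rho.$$

(b) *For every $\varrho$, there is $\varepsilon_0>0$ such that $d^*\le Cr^{1-C/\ln(1/\varepsilon)}$ for $\varepsilon\le\varepsilon_0$.*

*Moreover, if $|\varrho|\le1/(6K)$, then $d^*=O(r)$ if and only if $\ln(1/r)=O\{\ln(1/\varepsilon)\}$.*

**Proof.** Changing the signs of alternate coordinates reduces the problem to $\varrho>0$. Note that $m=O(\ln n)$. Part (a) follows from Theorems 2 and 3, together with the bound $d^*\le C(r+\varepsilon)$ given by coordinatewise medians; see Step 1 of Section A.4.

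For (b), take $\eta=1/2$ and an integer $L$ with $\varrho^L\le\rho_0$. Coordinates spaced $L$ apart form $\varrho^L$-chains. Theorem 3 applies and gives $1-\theta_-\le C/\ln(1/\varepsilon)$. The last assertion follows from (b) and Theorem 1 with $\rho=3\varrho$. □

## 5. Conclusion and discussion

Under autoregressive dependence, the clean order of separation survives any contamination level $\varepsilon\le r^a$ with fixed $a>0$. This includes Model 2 of [17], where $\varrho=0.6$. For weak autoregressive dependence, no larger range is possible. A fixed contamination level then gives either a slower polynomial rate or a loss of identifiability, and the change occurs near $\gamma|\varrho|$.

The lower bounds require small correlations and do not cover $\varrho=0.6$. We do not know whether strong autoregressive dependence permits the order $r$ at a fixed contamination level. The critical level and the exponent are identified only to first order as $\rho\to0$. The test serves to show that the lower bounds are sharp in this sense. It uses $\boldsymbol\Sigma$ and the exact value of $\varepsilon$, and we make no claim about its computational cost.

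The independence assumption in (3) is essential for the upper bound. If $\mathbf V$ may depend on $\mathbf U$, the univariate argument of [5,7], applied to one coordinate conditionally on the others, conceals a shift of order $\varepsilon$.

## Appendix. Proof of main results

### A.1. Lemmas

Consider families $F=(F_S)_{S\subset[1,p]}$, where $F_S$ is a finite signed measure on $\mathbb R^S$ and $F_\emptyset$ is a number. We identify measures with their densities when these exist. The families form a commutative algebra under

$$(F*F')_S=\sum_{T\subset S}F_T\otimes F'_{S\setminus T}.$$

A family with $F_\emptyset=0$ is nilpotent, and $\exp(F)_S$ is the sum, over partitions of $S$, of the products of $F$ over the blocks. The map $F\mapsto F^{(a)}=(a^{|S|}F_S)$ preserves products. So does integration against $\prod_{j\in S}f_j$ for bounded functions $f_j$, which turns a family of measures into a family of numbers.

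Write $[P]$ for the family of marginals of a law $P$, and $N_{\boldsymbol\mu}=\mathcal N_p(\boldsymbol\mu,\boldsymbol\Sigma)$. Conditioning on $\mathbf B$ shows that the law $P$ of (3) satisfies

$$[P]=[N_{\boldsymbol\mu}]^{(\bar\varepsilon)}*[Q]^{(\varepsilon)}. \tag{A.1}$$

In Section 2.2, $b$ is the inverse of $M$ in the algebra of numbers. Hence

$$\mathrm E\psi_a(\mathbf X-\boldsymbol\mu)=\varepsilon^{m-a+1}\,\mathrm E\prod_{j=a}^mf_j(V_j-\mu_j),$$

which proves (5).

A *graph* $G$ will mean a finite multigraph without loops, with edge multiplicities $n_e$, degrees $d_j$, and $|G|$ edges. Put

$$\sigma(G)=\prod_e\frac{\sigma_e^{n_e}}{n_e!},\qquad\omega(G)=|\sigma(G)|\prod_j\sqrt{d_j!}.$$

**Lemma A.1.** *Suppose that Condition 1 holds, $L\ge1$ and $L\rho\le1/(8e)$.*

(a) *The sum of $(2L)^{|G|}\omega(G)$ over graphs with vertex set $S$ is at most $2^{|S|}$.*

(b) *The sum of $L^{|G|}\omega(G)$ over connected graphs with $k$ vertices, one of which is $i$, is at most $2(32L\rho)^{k-1}$.*

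**Proof.** For given degrees, $\sum|\sigma(G)|$ is the coefficient of $\prod t_j^{d_j}$ in $\exp(\sum_{j<l}|\sigma_{jl}|t_jt_l)$. This function has nonnegative coefficients and is at most $\exp(\rho\sum t_j^2/2)$. Taking $t_j=(d_j/\rho)^{1/2}$ bounds the coefficient by $\prod(e\rho/d_j)^{d_j/2}$. The sum in (a) is therefore at most $\{\sum_{d\ge0}(2eL\rho)^{d/2}\}^{|S|}\le2^{|S|}$.

For (b), split $G$ into a spanning tree $T$ and a remainder $G'$. Since $(d+d')!\le2^{d+d'}d!\,d'!$, we have $\omega(G)\le2^{|G|}\omega(T)\omega(G')$. By (a), it suffices to show that $\sum_T\omega(T)\le(8\rho)^{k-1}$.

Root $T$ at $i$, and let $h_j$ be the number of children of $j$. Then $\sqrt{d_j!}\le2^{h_j}h_j!$, and $\prod h_j!$ counts the ways to order the children. There are at most $4^{k-1}$ shapes of ordered rooted trees. For each shape, summing $\prod|\sigma_e|$ over the vertex labels, from the leaves inward, gives at most $\rho^{k-1}$. □

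Cauchy's estimate on a circle of radius $\sqrt{d+1}$ gives, for $|\delta|\le1$,

$$|\phi^{(d)}(x)|\le C^{d+1}\sqrt{d!}\,e^{-2x^2/5},\qquad|\phi^{(d)}(x-\delta)-\phi^{(d)}(x)|\le|\delta|C^{d+1}\sqrt{d!}\,e^{-2x^2/5}. \tag{A.2}$$

Under Condition 1 with small $\rho$, we have the Kibble–Slepian expansion

$$[N_{\boldsymbol\mu}]_S(\mathbf x)=\sum_{G\text{ on }S}\sigma(G)\prod_{j\in S}\phi^{(d_j)}(x_j-\mu_j). \tag{A.3}$$

Indeed, the series converges absolutely in $L_1$ by (A.2) and Lemma A.1(a), and both sides have the same Fourier transform. Since the terms factor over components, $(\log[N_{\boldsymbol\mu}])_S$ is the same sum restricted to connected graphs.

For $0<\delta\le1$, define

$$D^i=\log[N_{\delta\mathbf e_i}]-\log[N_{\mathbf 0}].$$

Then $D^i_S=0$ unless $i\in S$. Integrating $D^i_S$ over any one of its coordinates gives zero, because all degrees are positive when $|S|\ge2$, and $D^i_{\{i\}}$ is a difference of probability densities. By (A.2) and Lemma A.1(b), there are numbers $\beta_S\ge0$, not depending on $i$ or $\delta$, such that

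$$|D^i_S(\mathbf x)|\le\delta\beta_Se^{-2\|\mathbf x\|_2^2/5},\qquad\sum_{S\ni i,\,|S|=k}\beta_S\le C(C\rho)^{k-1}. \tag{A.4}$$

**Lemma A.2.** *For every sufficiently large absolute constant $K_0$, the following holds. Assume Condition 1 with $\rho\le1/(2K_0)$. Suppose that a positive probability density $q$ on $\mathbb R$ and numbers $\lambda>0$, $A\ge1$ satisfy*

$$\sum_{S\ni i}\lambda^{1-|S|}\,\|D^i_S/q^{\otimes S}\|_\infty\le A\delta \tag{A.5}$$

*for all $i$ and $0<\delta\le1$.*

(a) *Every $\delta\le r/K_0$ is hidden. If $\varepsilon\ge\lambda$ and $\delta\le\varepsilon/A$, a single law arises in (3) from each of the means $\mathbf 0,\delta\mathbf e_1,\ldots,\delta\mathbf e_p$.*

(b) *If $\varepsilon<\lambda$, every $\delta\le\min(\lambda/A,\rho)\,r^\vartheta$ is hidden, where $\vartheta=\ln(\lambda/\varepsilon)/\ln\{\lambda/(K_0\rho\varepsilon)\}$.*

**Proof.** *Step 1: the outlier laws.* Let $P_0$ be the law (3) with mean zero and outlier density $q^{\otimes p}$. Fix an integer $h\ge0$, and let $D^i_{\le h}$ and $D^i_{>h}$ be the parts of $D^i$ with $|S|\le h$ and $|S|>h$. Define

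$$Q_i=q^{\otimes p}-\sum_{|S|\le h}(\bar\varepsilon/\varepsilon)^{|S|}D^i_S\otimes q^{\otimes S^c}.$$

This measure has mass one. By (A.5), it is nonnegative if $h=0$, or if

$$\delta\le A^{-1}\varepsilon\min(1,\varepsilon/\lambda)^{h-1}. \tag{A.6}$$

Since $D^i_S$ integrates to zero in each coordinate,

$$[Q_i]^{(\varepsilon)}=[q^{\otimes p}]^{(\varepsilon)}*(1-D^i_{\le h})^{(\bar\varepsilon)}.$$

Let $P_i$ be the law (3) with mean $\delta\mathbf e_i$ and outlier law $Q_i$. The product of two families supported on sets containing $i$ is zero. Hence $[N_{\delta\mathbf e_i}]=[N_{\mathbf 0}]*(1+D^i)$, and (A.1) gives the exact identity

$$P_i-P_0=\sum_{|S|>h}\bar\varepsilon^{|S|}D^i_S\otimes[P_0]_{S^c}. \tag{A.7}$$

*Step 2: the likelihood ratios.* The eigenvalues of $\boldsymbol\Sigma$ lie between $1-\rho$ and $1+\rho$. Under $P_0$, we may thus write $\mathbf U=\mathbf W+\boldsymbol\zeta$ with independent centered normal terms, where $\operatorname{cov}(\boldsymbol\zeta)=(1-\rho)\mathbf I$ and $\|\operatorname{cov}(\mathbf W)\|_{\rm op}\le2\rho$. Let $\tilde\phi$ be the $\mathcal N(0,1-\rho)$ density, and put

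$$g_{i,S}=\frac{D^i_S(\mathbf U_S)}{\prod_{j\in S}\tilde\phi(U_j-W_j)},\qquad g_i=\sum_{|S|>h}g_{i,S}.$$

Weighting by $g_{i,S}$ turns the law of $\mathbf U$ into $D^i_S\otimes[N_{\mathbf 0}]_{S^c}$. Contamination by $q^{\otimes p}$ maps this measure to the $S$th term of (A.7), since replacing any coordinate in $S$ gives zero. Therefore $\ell_i=dP_i/dP_0$ satisfies

$$\ell_i(\mathbf X)-1=\mathrm E(g_i\mid\mathbf X).$$

Given $\mathbf W$, the $U_j$ are independent and $g_{i,S}$ has mean zero in each $U_j$ with $j\in S$. Thus $g_{i,S}$ and $g_{j,T}$ are orthogonal whenever $S\ne T$. For small $\rho$, we have $(x-w)^2/\{2(1-\rho)\}\le0.7x^2+3w^2$ and $\mathrm E\exp(3\|\mathbf W_S\|_2^2)\le2^{|S|}$. Together with (A.4), these give $\mathrm Eg_{i,S}^2\le C^{|S|}\delta^2\beta_S^2$. Consequently,

$$\sum_j|\mathrm Eg_ig_j|\le\delta^2\sum_{S\ni i,\,|S|>h}|S|C^{|S|}\beta_S^2\le C\delta^2(C\rho)^{2h}=:v.$$

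Conditional expectation is an $L_2$ contraction. The covariance matrix $\boldsymbol\Gamma$ of $(\ell_1,\ldots,\ell_p)$ under $P_0$ therefore has operator norm at most $v$.

*Step 3: the mixture.* Give the larger sample the law $P_0$ under all hypotheses, and the smaller sample the law $P_0$ or $P_i$. The chi-square divergence of the average alternative from the null is

$$p^{-2}\sum_{i,j}\{(1+\Gamma_{ij})^n-1\}\le p^{-2}ne^{nv}\sum_{i,j}|\Gamma_{ij}|\le p^{-1/2}nv\,e^{nv}.$$

If

$$\delta\le K_0^{-1}r(K_0\rho)^{-h}, \tag{A.8}$$

then $nv\le\ln(p)/4$, so the total variation distance is at most $p^{-1/8}(\ln p)^{1/2}$.

Taking $h=0$ proves the first assertion of (a). Taking $h=p$ in (A.6)–(A.7) proves the second. For (b), let $h=\lfloor h_*\rfloor$, where

$$h_*=\frac{\ln(1/r)}{\ln\{\lambda/(K_0\rho\varepsilon)\}}.$$

Since $(\varepsilon/\lambda)^{h_*}=r(K_0\rho)^{-h_*}=r^\vartheta$, both (A.6) and (A.8) hold. □

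To obtain the constant $\gamma$, we must separate paths from all other graphs. The same estimate serves for the lower and the upper bound.

A *configuration* on an interval declares each site to be a *hole* or a *vertex*. It also specifies a graph $G$ on the vertices and a number $l_j\ge0$ of *legs* at each vertex. We may prescribe a *pin* at the left end, at the right end, or at both; a pinned site must be a vertex. Let $\nu_j$ be the degree of $j$ plus its numbers of legs and pins. Given numbers $w_j$, $\Delta_j$ and $c_j(\nu)$, the *weight* of a configuration is

$$\sigma(G)\prod_{\text{holes}}w_j\prod_{\text{vertices}}c_j(\nu_j)\frac{\Delta_j^{l_j}}{l_j!}. \tag{A.9}$$

The gap between two consecutive sites is *empty* if no edge crosses it. It is *simple* if exactly one edge crosses it and that edge joins the two sites. Otherwise it is *tangled*. A *tangle* is a configuration on at least two sites in which every gap is tangled, and every interior vertex of degree zero has at least two legs.

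**Lemma A.3.** *Let $A\ge1$. Assume Condition 2 on the interval, and suppose that*

$$|w_j|\le A\rho,\qquad|\Delta_j|\le\Delta_*\le A\rho,\qquad|c_j(\nu)|\le A^{\nu+1}\sqrt{\nu!}.$$

*There is a constant $C_A$ such that, for $\rho$ small in terms of $A$ and $s=C_A\rho^{1/3}$, the following holds for any prescribed pins. The absolute weights of the tangles on $k$ sites sum to at most $(s\rho)^{k-1}$. Those of the tangles with a leg sum to at most $\Delta_*(s\rho)^{k-1}$.*

**Proof.** Let $\ell$ be the total length of the edges, counted with multiplicity, and define

$$J=\ell+\#\text{holes}+(\#\text{legs}-1)_+.$$

We first show that every tangle has $J\ge4(k-1)/3$. Let $u$ be the number of holes and interior vertices of degree zero, and let $u'$ be the number of gaps crossed at least twice. Then $J\ge k-1+u+u'$.

A tangled gap crossed only once is crossed by an edge of length at least two. One of the two sites next to the gap lies strictly between the ends of that edge. Either this site is counted by $u$, or it has an edge, in which case its other adjacent gap is crossed at least twice. Hence $k-1\le2u+3u'$, and the claim follows.

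Next, the multinomial theorem with the weights $2^{-|j-l|-1}$, $l\ne j$, gives

$$d_j!\le\prod_l n_{jl}!\,2^{(|j-l|+1)n_{jl}}.$$

Thus $\prod_j\sqrt{d_j!}/\prod_en_e!\le4^\ell$. Also $\nu_j!\le2\cdot3^{\nu_j}d_j!\,l_j!$. Any configuration on $k$ sites therefore has absolute weight at most $C^{k+J}\rho^J$, with an additional factor $\Delta_*$ if it has a leg. Here $C$ depends only on $A$.

Finally, summing over holes, legs and edge multiplicities separately,

$$\sum_{\text{configurations}}2^{-J}\le2\Big\{\frac52\prod_{h\ge1}(1-2^{-h})^{-1}\Big\}^k\le C^k.$$

For small $\rho$, the sum over tangles is thus at most $C^{2k}(2C\rho)^{4(k-1)/3}$, with the additional factor $\Delta_*$ in the second case. Since $k\le2(k-1)$, the lemma follows. □

The last two paragraphs also show that the sum of (A.9) over all configurations on a fixed interval converges absolutely.

### A.2. Proof of Theorem 1

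Let $q_0$ be the density proportional to $e^{-2x^2/5}$. By (A.4), condition (A.5) holds with $q=q_0$, $\lambda=K\rho$ and an absolute constant $A$. Apply Lemma A.2 with $K_0=K$. Its exponent is $\vartheta=\ln(K\rho/\varepsilon)/\ln(1/\varepsilon)=\theta_0$. □

### A.3. Proof of Theorem 2

Constants in this proof may depend on $\eta$. We verify (A.5) for

$$\lambda=(1+\eta)\gamma\rho,\qquad q=\frac{|\phi''|+(\eta\gamma/3)q_0}{(1+\eta/3)\gamma}.$$

Set $c_j(\nu)=\|\phi^{(\nu)}/q\|_\infty$ for $j\ne i$, and

$$c_i(\nu)=\delta^{-1}\big\|\{\phi^{(\nu)}(\cdot-\delta)-\phi^{(\nu)}\}/q\big\|_\infty.$$

By (A.2), these numbers satisfy the hypothesis of Lemma A.3. The choice of $q$ gives $c_j(2)\le(1+\eta/3)\gamma$ for $j\ne i$. The left side of (A.5), divided by $\delta$, is at most

$$\sum_{S\ni i}\ \sum_{G\text{ connected on }S}\lambda^{1-|S|}|\sigma(G)|\prod_{j\in S}c_j(d_j). \tag{A.10}$$

Let $I$ be the smallest interval containing $S$. Regard $G$ as a configuration on $I$ without legs, whose holes have weight $\lambda\le2\rho$. Its term in (A.10) is $\lambda^{1-|I|}$ times its absolute weight.

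No gap is empty. Cut the configuration at all simple gaps, replacing each cut edge by two pins. Every resulting piece is a single vertex or a tangle. Each cut contributes a factor of at most $\rho/\lambda$, and each piece on $k$ sites contributes $\lambda^{1-k}$ times its absolute weight.

By Lemma A.3, the tangles on a given interval of $k$ sites contribute at most $(2s)^{k-1}$. Hence the sum over the piece containing $i$, including its possible positions, is at most $C$. So is the sum over an end piece with a given inner endpoint.

Any other piece has two pins and does not contain $i$. If it is a single vertex, it contributes $c_j(2)$. The sum over such a piece with a given inner endpoint, together with one cut, is therefore at most

$$\frac\rho\lambda\{(1+\eta/3)\gamma+4s\}\le\frac{1+\eta/2}{1+\eta}=:x<1$$

for small $\rho$. Summing over the pieces on each side of $i$ bounds (A.10) by $C\{1+C/(1-x)\}^2$. This proves (A.5).

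Now apply Lemma A.2 with $3\rho$ in place of $\rho$ and a fixed admissible $K_0\le K/4$. Since $\lambda/(3K_0\rho)\ge1/K$, its exponent is at most $\theta_+$. Finally, $\theta_+<1$ because $K\lambda<1$ for small $\rho$. □

### A.4. Proof of Theorem 3

Write $\boldsymbol\mu=\boldsymbol\mu_1$. On a given chain, let

$$c_j(\nu)=\bar\varepsilon\,\mathrm E\{f_j(\xi)\mathrm{He}_\nu(\xi)\},$$

where $\mathrm{He}_\nu=(-1)^\nu\phi^{(\nu)}/\phi$. By the Cauchy–Schwarz inequality, $|c_j(\nu)|\le\sqrt{\nu!}$. For $j<m$, we have $c_j(\nu)=0$ for odd $\nu$, and $c_j(2)=\bar\varepsilon\gamma$. The covariance matrix of the chain satisfies Condition 2, so (A.3) and Lemmas A.1 and A.3 apply to it.

*Step 1: sampling error.* Since $b=\exp(-\log M)$, expansion (A.3) expresses $b_T$ as the sum over graphs on $T$ of $\sigma(G)\prod c_j(d_j)$, with a factor $-1$ for each component. Lemma A.1(a) gives $|b_T|\le2^{|T|}$. Thus $\psi_a(\cdot-\mathbf u)$ is a linear combination of indicators of boxes in $\mathbb R^m$, and the absolute values of its coefficients sum to at most $9^m$.

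Boxes have VC dimension $2m$. By the VC and bounded differences inequalities [6], all their empirical probabilities are within $C\{(m+\ln p)/n\}^{1/2}$ of the true ones, with probability at least $1-p^{-2}$. With probability at least $1-1/p$, the empirical mean of $\psi_a(\mathbf X-\mathbf u)$ is therefore within $K^mr$ of its expectation for all chosen chains, all $a$ and all $\mathbf u$.

Each marginal distribution function of $\mathbf X$ is within $\varepsilon\le1/4$ of that of $\mathbf U$. By Hoeffding's inequality, the coordinatewise median is within $K(\varepsilon+r)$ of $\boldsymbol\mu$, with probability at least $1-2/p$. This bound holds for every correlation matrix.

On these two events, (5) shows that $\boldsymbol\mu\in\mathcal C_X$. Every $\mathbf u\in\mathcal C_X$ also satisfies, on each chain,

$$\Delta_*:=\|\boldsymbol\mu-\mathbf u\|_\infty\le4K\rho,\qquad|\mathrm E\psi_a(\mathbf X-\mathbf u)|\le\varepsilon^{m-a+1}+2K^mr. \tag{A.11}$$

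It remains to bound $\Delta_*$ for a deterministic $\mathbf u$ satisfying (A.11). Put $\Delta_j=\mu_j-u_j$, and work on a chain whose first coordinate has $|\Delta_1|=\Delta_*$. From now on, constants may depend on $\eta$.

*Step 2: a renewal equation.* Set $w_j=\varepsilon f_j(V_j-u_j)$. Call a configuration *valid* if every component of its graph has a leg or a pin. Let $Z_a$ be the total weight of valid configurations on $[a,m]$ without pins. Let $H_a$ be the corresponding total with a pin at $a$. Both are functions of $\mathbf V$. We claim that

$$\mathrm E\psi_a(\mathbf X-\mathbf u)=\mathrm EZ_a. \tag{A.12}$$

Let $M'_T=\bar\varepsilon^{|T|}\mathrm E\prod_{j\in T}f_j(U_j-u_j)$. Expanding (A.3) in powers of the $\Delta_j$ writes $\log M'$ as a sum over connected graphs with any number of legs. The terms without legs give $\log M$. Hence $b*M'=\exp(\log M'-\log M)$ is the sum over graphs in which every component has a leg. The factor $[Q]^{(\varepsilon)}$ in (A.1) supplies the holes, and (A.12) follows.

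Split a configuration at its first gap that is not tangled, if there is one. If that gap is simple, replace its edge by two pins. Both parts are then valid. Conversely, joining two valid pinned parts of nonzero weight gives a valid configuration. Indeed, all $\nu_j$ in the left part are even, so the component containing its right pin has another leg or pin. We obtain

$$Z_a=\sum_{j=a}^m\big(W^{00}_{aj}Z_{j+1}+\rho W^{01}_{aj}H_{j+1}\big),\qquad H_a=\sum_{j=a}^m\big(W^{10}_{aj}Z_{j+1}+\rho W^{11}_{aj}H_{j+1}\big). \tag{A.13}$$

Here $W^{\alpha\alpha'}_{aj}$ is the total weight of valid configurations on $[a,j]$ whose gaps are all tangled, with $\alpha$ pins at $a$ and $\alpha'$ pins at $j$. For $j=m$, we omit the right pin and use the conventions $Z_{m+1}=0$ and $H_{m+1}=1/\rho$.

For a single site $a<m$,

$$W^{00}_{aa}=w_a+O(\Delta_*^2),\qquad W^{01}_{aa}=W^{10}_{aa}=\bar\varepsilon\gamma\Delta_a+O(\Delta_*^3),\qquad W^{11}_{aa}=\bar\varepsilon\gamma+O(\Delta_*^2). \tag{A.14}$$

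For $j>a$, validity and parity show that every contributing configuration of nonzero weight is a tangle. They also force it to have a leg, except in the term $W^{11}_{aj}$ and in the term $W^{10}_{am}$, which is multiplied by zero. Lemma A.3, with $A=4K$, gives

$$|W^{11}_{aj}|\le(s\rho)^{j-a},\qquad|W^{\alpha\alpha'}_{aj}|\le\Delta_*(s\rho)^{j-a}\quad\text{for all other contributing terms}. \tag{A.15}$$

*Step 3: solving the equation.* Put $y_a=Z_a/H_a$, $\lambda_0=(1-\eta/2)\gamma\rho$, and $t=\varepsilon/\lambda_0\le1-\eta/2$. We show by backward induction that, for all $a<m$ and every value of $\mathbf V$,

$$H_a=\gamma\rho\{1+O(s)\}H_{a+1},\qquad y_a=\Delta_a+w_a\frac{H_{a+1}}{H_a}y_{a+1}+O(s\Delta_*),\qquad|y_a|\le\frac{16K\rho}{\eta}. \tag{A.16}$$

At the last site, $H_m=2\bar\varepsilon\phi(\Delta_m)\ge1/2$ and $Z_m=w_m+\bar\varepsilon\,\mathrm E\operatorname{sign}(\xi+\Delta_m)$. Hence $|y_m|\le2(\varepsilon+\Delta_*)\le16K\rho/\eta$.

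Suppose that the claim holds at the sites after $a$. For $j\ge a$, we then have

$$0<H_{j+1}\le(2/\rho)^{j-a}H_{a+1},\qquad|Z_{j+1}|\le(16K/\eta)\rho H_{j+1}.$$

By (A.15), the terms with $j>a$ in (A.13) contribute $O(s\rho H_{a+1})$ to $H_a$ and $O(s\rho\Delta_*H_{a+1})$ to $Z_a$. Together with (A.14), this gives the first two relations in (A.16), with constants independent of $a$ and $m$. For small $\rho$, they imply

$$|y_a|\le2\Delta_*+t|y_{a+1}|\le16K\rho/\eta,$$

which completes the induction. In particular, $H_a\ge\lambda_0^{m-a}/2$.

*Step 4: averaging over the outliers.* Let $\mathrm E_a$ denote expectation under the law with density $H_a/\mathrm EH_a$ relative to $Q$, and let $\|\cdot\|_a$ be its $L_2$ norm. Put

$$R=(\varepsilon^m+2K^mr)\lambda_0^{1-m}.$$

Since $\mathrm E_ay_a=\mathrm EZ_a/\mathrm EH_a$, relations (A.11) and (A.12) give

$$t^{a-1}|\mathrm E_ay_a|\le2R. \tag{A.17}$$

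By (A.16), the densities of two consecutive laws have ratio $1+O(s)$. For small $\rho$, the term $w_a(H_{a+1}/H_a)y_{a+1}$ therefore has $\|\cdot\|_a$ norm at most $t\|y_{a+1}\|_{a+1}$. The number $\Delta_a$ is not random, so it does not contribute to the variance of $y_a$. It follows that

$$\|y_a\|_a\le|\mathrm E_ay_a|+t\|y_{a+1}\|_{a+1}+Cs\Delta_*\qquad(a<m).$$

Similarly, $\|y_m\|_m\le|\mathrm E_my_m|+2\varepsilon$. Multiply these inequalities by $t^{a-1}$ and sum over $2\le a\le m$. By (A.17),

$$t\|y_2\|_2\le2mR+Cs\Delta_*.$$

Taking $\mathrm E_1$ in the second relation of (A.16) now gives

$$\Delta_*=|\Delta_1|\le|\mathrm E_1y_1|+t\|y_2\|_2+Cs\Delta_*\le(2m+2)R+Cs\Delta_*.$$

For small $\rho$, we conclude that $\Delta_*\le CmR$.

Finally, put $\lambda=(1-\eta)\gamma\rho$ and $m_*=\ln(1/r)/\ln(K/\varepsilon)$. We have $m\lambda_0^{1-m}\le C\lambda^{1-m}$. By (4), $\varepsilon^m\le K^mr$ and $m\le m_*+2$. Therefore

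$$\Delta_*\le C\lambda r(K/\lambda)^m\le C\rho^{-1}r(K/\lambda)^{m_*}=C\rho^{-1}r^{\theta_-}.$$

The same argument applies to $\mathcal C_Y$, and the statements on size and power follow. □
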